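# The delays that a tapering stepsize can suppress

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noiseless distributed recursions with a tapering stepsize on $d\ge2$ processors, each of which knows its own component without delay. We determine exactly the delay schedules under which every bounded orbit of every strict Liapunov system with a bounded Lipschitz field converges to an equilibrium. For the stepsize $1/n$, the condition is that the mean of the first $n$ delays on each link be $o(n)$. A schedule that violates the condition, however rarely, causes failure from some initial point of a smooth system with bounded orbits and at most three equilibria. If the stepsize accumulated during a delay is bounded on an offending link, this system can be taken to be a gradient system.

**Keywords.** Distributed algorithms; unbounded delays; necessary and sufficient conditions; strict Liapunov systems; gradient descent.

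## 1. Introduction

Borkar & Phansalkar (1994) showed that the stepsize $1/n$ neutralizes interprocessor delays simultaneously for all algorithms whose limiting differential equation is a strict Liapunov system. Their hypothesis was a uniform bound on some conditional moment of the delays. Borkar (1998) carried the analysis over to asynchronous stochastic approximation. Redder *et al* (2023) prove stability as well as convergence for a class of delays with an unconditional moment. They single out, as the key sufficient condition, that the stepsize accumulated during a delay tend to zero. For gradient methods, Zhou *et al* (2022) match the stepsize to polynomially growing delays, and Zheng *et al* (2026) allow delays with bounded second moment that reach a fixed fraction of the elapsed time. All these conditions are sufficient ones.

We give a condition that is both necessary and sufficient, for each individual schedule and each tapering stepsize. It is an averaged form of the condition of Redder *et al*. Sufficiency is a routine application of the ODE method, and our contribution is the converse, for which we know of no precedent. Classical necessity results, beginning with Chazan & Miranker (1969), fix the system and then design delays that defeat it. Here the delays are given, and they may be zero outside arbitrarily sparse bursts. The necessary and sufficient conditions on additive errors of Wang *et al* (1996) do not settle the matter either. The error caused by a delay depends on the orbit, and it disappears when the orbit has long been at rest.

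The converse uses a saddle, near which an orbit can wait as long as desired for the next burst. We build a system with a saddle and two stable equilibria in which no orbit leaving the saddle at a burst can converge to the first stable equilibrium. A shooting argument in the spirit of Ważewski (1947) then yields an orbit that never converges.

Section 2 sets up the model and states the delay condition. Section 3 contains the proofs, and section 4 discusses random delays and the limits of the result.

## 2. Problem description

We study the iteration in $R^d$, $d\ge2$, given by

$$X_i(n+1)=X_i(n)+a(n)F_i\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big).\tag{1}$$

Its solutions are called *orbits*, and the array $\{\tau_{ij}(n)\}$ is the *schedule*. The assumptions are these.

(A1) $a(n)>0$, $a(n)\to0$ and $\sum_n a(n)=\infty$.

(A2) The schedule is deterministic, with $\tau_{ij}(n)\in\{0,\dots,n\}$ and $\tau_{ii}(n)=0$.

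(A3) $F$ is bounded and Lipschitz, and $\dot z=F(z)$ is a *strict Liapunov system*. That is, its forward trajectories are bounded, the set $E_F$ of zeros of $F$ consists of isolated points, and some $C^1$ function $V\ge0$ satisfies $\nabla V\cdot F<0$ off $E_F$.

Messages may thus be lost, reused or used out of order. Put $t_n=\sum_{k<n}a(k)$, and let $\bar X$ be the piecewise linear function with $\bar X(t_n)=X(n)$. For $t\in[t_n,t_{n+1})$ set $r_{ij}(t)=t_{n-\tau_{ij}(n)}$. At time $t$, processor $i$ *reads* the value $\bar X_j(r_{ij}(t))$, and $t-r_{ij}(t)$ is the *lag* of the link $(i,j)$. Our condition is

$$\lim_{t\to\infty}\int_t^{t+1}\min\{1,\,s-r_{ij}(s)\}\,ds=0\quad\text{for all }i,j.\tag{2}$$

Suppose $a(0)=1$ and $a(n)=1/n$. Then $\min\{1,t_n-t_{n-\tau}\}$ lies between $\tau/n$ and $2\tau/n$, and $t_{2n}-t_n\to\log2$. Summing over dyadic blocks shows that (2) is equivalent to

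$$\frac1n\sum_{k\le n}\tau_{ij}(k)=o(n)\quad\text{for all }i,j.\tag{3}$$

Here are three examples for this stepsize.

(i) Delays that are $o(n)$ off a set of density zero, and arbitrary on it, satisfy (3).

(ii) The delays $\tau_{12}(n)=\lfloor cn\rfloor$, $0<c<1$, violate (3).

(iii) Let all delays be zero, except that $\tau_{12}(n)=n-n_k$ on infinitely many disjoint intervals $n_k\le n\le(1+c)n_k$. These outages violate (3), however small $c>0$ is and however fast $n_k$ grows.

The lag is bounded in (ii) and (iii), as it is whenever $\limsup_n\tau_{12}(n)/n<1$.

Write $|\cdot|$ also for Lebesgue measure. Call a schedule *forgetful* if, for all $i,j$ and $T$,

$$\big|\{s\in[t,t+1]:r_{ij}(s)<T\}\big|\to0\quad\text{as }t\to\infty.$$

This is weaker than the requirement $n-\tau_{ij}(n)\to\infty$ of total asynchronism (Bertsekas & Tsitsiklis 1989). Under a forgetful schedule, $X(n)\to z$ implies $\bar X(t+1)-\bar X(t)\to F(z)$, so that $z\in E_F$.

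We need the following form of a theorem of Hirsch (1989).

**Theorem 1** (Benaïm 1999, corollary 6.6). *Let $F$ satisfy (A3) and have flow $\Phi$. Let $Y:[0,\infty)\to R^d$ be bounded and continuous, and suppose that for every $H>0$,*

$$\sup_{0\le s\le H}\|Y(t+s)-\Phi_s(Y(t))\|\to0\quad\text{as }t\to\infty.$$

*Then $Y(t)$ converges to a point of $E_F$.*

## 3. Main result

Assume (A1) and (A2) throughout. Lemma 1 gives sufficiency, lemmas 2–6 give necessity, and lemmas 7 and 8 deal with gradient systems.

**Lemma 1.** *Under (2) and (A3), every bounded orbit converges to a point of $E_F$.*

*Proof.* Since $F$ is bounded, $\bar X$ is Lipschitz. Hence, for some constant $C$ and almost every $s$,

$$\|\dot{\bar X}(s)-F(\bar X(s))\|\le C\sum_{i,j}\min\{1,s-r_{ij}(s)\}.$$

By (2) and the Gronwall inequality, theorem 1 applies to $\bar X$. $\square$

Until theorem 2, take $d=2$ and write $\bar X=(x,y)$, $r=r_{12}$, $q=r_{21}$. For bounded Lipschitz $F$,

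$$\dot x(t)=F_1\big(x(t),y(r(t))\big)+o(1),\qquad \dot y(t)=F_2\big(x(q(t)),y(t)\big)+o(1)\tag{4}$$

as $t\to\infty$, uniformly over orbits. Call $F$ *inward* if, for some $R$, we have $xF_1\le0$ whenever $|x|\ge R$ and $yF_2\le0$ whenever $|y|\ge R$. Since $\tau_{ii}=0$ and the steps are bounded, all orbits of an inward field are bounded.

**Lemma 2.** *Let $0<c\le1/(2\sup_n a(n))$ and $F=-\nabla f$, where*

$$f(x,y)=c\big[\log\cosh x+\log\cosh y+\tfrac12\log\cosh(x-y)\big].$$

*Then $F$ is inward and satisfies (A3), and its only zero is the origin, which is hyperbolic. If the schedule is not forgetful, no orbit with $x(0),y(0)>0$ converges to the origin.*

*Proof.* The first assertions follow from the formula and the positive definiteness of the Hessian. For $x,y>0$ we have $F_1\ge-3cx/2$ and $F_2\ge-3cy/2$, so the orbit stays in the open quadrant. By symmetry, suppose that forgetfulness fails for $r$ and $T$. If the orbit tended to $0$, then (4) would give

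$$x(t+1)-x(t)=\frac c2\int_t^{t+1}\tanh y(r(s))\,ds+o(1).$$

The left side tends to zero. The right side does not, because $y>0$ and $\min_{[0,T]}y>0$. $\square$

In lemmas 3–8 the schedule is assumed to be forgetful. A set $[b_1,b_2]\times Y$, with $b_1<b_2$, is a *wall* if $F_1\ge\gamma$ on it for some $\gamma>0$. We use the same word when the direction is reversed or the coordinates are interchanged. The next lemma applies to these variants too.

**Lemma 3.** *Given a wall and a time $T$, there is $T'\ge T$ such that the following holds for every orbit. If $T'\le v\le w$, $x(v)\ge b_2$ and $y(t)\in Y$ on $[T,w]$, then $x>b_1$ on $[v,w]$.*

*Proof.* Let $M$ bound $F$, and choose $m>0$ with $(M+\gamma)m<\min\{\gamma/2,\,b_2-b_1\}$. Choose $T'$ so that beyond it the errors in (4) are at most $\gamma/2$ and the set $\{r<T\}$ has measure at most $m$ in each unit interval. If $x$ passed from $b_2$ to $b_1$ within $[b_1,b_2]$ in time $l$, we would get

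$$b_1-b_2\ge\gamma l/2-(M+\gamma)m(l+1)>b_1-b_2.\qquad\square$$

Let $Q(z,\eta)$ be the closed square with centre $z$ and side $2\eta$. Fix $0<\eta<1/10$ and lattice points $A_0$ and $B_0$, strictly above and strictly below the $x$-axis respectively. A smooth, bounded, Lipschitz, inward field is a *double well* if it has exactly three zeros $p,A,B$, interior to $Q(0,\eta)$, $Q(A_0,\eta)$, $Q(B_0,\eta)$ respectively, and satisfies the following.

(W1) On $Q(0,3\eta)$, $xF_1<0$ for $|x|\ge\eta$ and $yF_2>0$ for $|y|\ge\eta$.

(W2) For $(x_0,y_0)\in\{A_0,B_0\}$, on $Q((x_0,y_0),3\eta)$, $(x-x_0)F_1<0$ for $|x-x_0|\ge\eta$ and $(y-y_0)F_2<0$ for $|y-y_0|\ge\eta$.

(W3) $F_2$ has a negative upper bound on $R\times[-2\eta,-\eta]$.

The schedule *defeats* a double well if every path from $A$ to $B$ contains an initial point whose orbit has no limit.

**Lemma 4.** *Suppose that a double well is not defeated, and let $u_k\to\infty$. Then there is a time $T$ such that, for all large $k$, some orbit converges to $A$ and satisfies*

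$$(x(t),y(t))\in Q(0,3\eta)\ \text{ for }T\le t\le u_k,\qquad y(u_k)>2\eta.\tag{5}$$

*Proof.* There is a path from $A$ to $B$ all of whose points have convergent orbits $Z_\theta$, $\theta\in[0,1]$. Each limit is $p$, $A$ or $B$. On bounded time intervals, $Z_\theta$ depends continuously on $\theta$.

We first show that $U_A=\{\theta:Z_\theta\to A\}$ is open. An orbit tending to $A$ is interior to $Q(A_0,\eta)$ from some time $T$ on. Take $T'$ from lemma 3 for the four walls, supplied by (W2), at distances between $\eta$ and $2\eta$ from $A_0$. Nearby orbits lie in $Q(A_0,\eta)$ on $[T,T']$. By lemma 3, they have no later first time at which they reach the boundary of $Q(A_0,2\eta)$. Their limit is therefore $A$. The analogous set $U_B$ is open too, and $0\in U_A$, $1\in U_B$.

Let $\theta^*$ be the least point outside $U_A$. It is not in $U_B$, so $Z_{\theta^*}\to p$. Now choose $T$ so that $Z_{\theta^*}$ is interior to $Q(0,\eta)$ from time $T$ on. The continuous function

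$$D_k(\theta)=\max_{T\le t\le u_k}\|Z_\theta(t)\|_\infty$$

satisfies $D_k(\theta^*)<\eta$. For each fixed $\theta<\theta^*$, it exceeds $3\eta$ once $k$ is large. So for large $k$ there is a largest $\theta_k<\theta^*$ with $D_k(\theta_k)=3\eta$, and $\theta_k\to\theta^*$. The orbit $Z_{\theta_k}$ converges to $A$.

Take $T'$ from lemma 3 for the walls used below. For large $k$, this orbit lies in $Q(0,\eta)$ on $[T,T']$. The walls $\eta\le|x|\le2\eta$ of (W1) give $|x|<2\eta$ up to time $u_k$. Hence $|y|=3\eta$ at some time in $(T',u_k]$. The walls $2\eta\le|y|\le3\eta$ then give $|y(u_k)|>2\eta$. If $y(u_k)$ were negative, (W3) would keep $y<-\eta$ forever, contradicting convergence to $A$. $\square$

We call these orbits *test orbits*. In arguments about them, $o(1)$ refers to $k\to\infty$, and a set of times of measure $o(1)$ is *negligible*. Such a set changes a displacement by $o(1)$. On an interval of fixed length starting at $u_k$, we have $r,q\ge T$ outside a negligible set.

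Our double wells will be specified by tables. A *table* assigns numbers to the lattice points of a rectangle with lower left corner $(0,-1)$. A missing neighbour of an entry counts as larger than that entry. The table is *admissible* if it has the following properties.

(T1) Adjacent entries differ, and in each cell the differences along some pair of parallel edges have the same sign.

(T2) Exactly three entries are local extrema of both their row and their column. The one at $(0,0)$ is a row minimum and a column maximum. The other two, at $A_0$ above the $x$-axis and $B_0$ below it, are minima of both.

(T3) Each entry in the row $y=-1$ is less than the entry above it.

Let $S$ be the largest absolute difference of adjacent entries. Interpolate the table bilinearly on each cell to obtain $g$. Extend it to the plane by $g(z)=g(\Pi z)+S\|z-\Pi z\|_1$, where $\Pi$ is the projection onto the rectangle. Let $\varphi$ be a smooth probability density that is positive exactly on $(-1,1)$. The *landscape* of the table is

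$$f=g*\varphi_\epsilon,\qquad\varphi_\epsilon(x,y)=\epsilon^{-2}\varphi(x/\epsilon)\varphi(y/\epsilon).$$

It is smooth and tends to $+\infty$ at infinity, its second derivatives are bounded, and $|f_x|,|f_y|\le S$. All estimates on $\nabla f(z)$ below come from the fact that it is an average of $\nabla g$ over $Q(z,\epsilon)$.

**Lemma 5.** *Let the table be admissible. For all small $\eta$, and then all small $\epsilon<\eta$, the landscape has exactly three critical points. They are nondegenerate and lie in $Q(0,\epsilon)$, $Q(A_0,\epsilon)$ and $Q(B_0,\epsilon)$. For any $\kappa_1,\kappa_2>0$, the field*

$$F=(-\kappa_1f_x,\,-\kappa_2f_y)\tag{6}$$

*is a double well.*

*Proof.* Every point other than $0,A_0,B_0$ has a neighbourhood on which $g_x$ or $g_y$ has, almost everywhere, one sign and is bounded away from zero. Inside a cell, this follows from (T1). Inside an edge, use the derivative along that edge. At a vertex, use a direction in which it is not an extremum. Outside the rectangle, one derivative equals $\pm S$, which also shows that $F$ is inward. By compactness, for small $\epsilon$ all critical points lie in the three squares $Q(v,\eta)$, $v\in\{0,A_0,B_0\}$.

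For small $\eta$, $g_x$ has a fixed sign in $Q(v,4\eta)$ on each side of the vertical line through $v$. The same holds for $g_y$ and the horizontal line. This gives (W1) and (W2), and confines the critical points to the squares $Q(v,\epsilon)$. Condition (W3) follows from (T3).

Near $v$ we can write $g(v+(x,y))=g(v)+g_1(x)+g_2(y)+g_3(x,y)$. Here $g_1,g_2$ are positively homogeneous of degree one, each with slopes of opposite signs, and $g_3$ is positively homogeneous of degree two. Hence

$$\nabla f(v+\epsilon(\xi,\zeta))=\big((g_1'*\varphi)(\xi),\,(g_2'*\varphi)(\zeta)\big)+\epsilon\,G(\xi,\zeta)$$

on $[-1,1]^2$, with $G$ smooth and independent of $\epsilon$. Each $g_i'*\varphi$ has a single zero, which is simple and interior. The implicit function theorem now gives exactly one critical point in $Q(v,\epsilon)$, and it is nondegenerate. $\square$

Suppose from now on that (2) fails for $r$. Then for some $h$, with $1/h$ an integer greater than $1$, the integral in (2) exceeds $2h$ for arbitrarily large $t$. For such $t$, the lag is at least $h$ on a subset of $[t,t+1]$ of measure at least $h$. Subdividing, we find $u_k\to\infty$ with

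$$\big|\{s\in[u_k,u_k+h]:s-r(s)\ge h\}\big|\ge h^2.\tag{7}$$

The first construction is a race. Once $y$ leaves the saddle, it keeps rising unless $x$ catches up, and (7) prevents $x$ from doing so in time.

**Lemma 6.** *The schedule defeats a double well that satisfies (A3) and has hyperbolic zeros.*

*Proof.* Choose $1/h<\beta<\alpha<1/(h-h^2)$, and then $N\ge1$ with $\alpha N>\beta(N+6)$. Let $V$ be the landscape of the admissible table

$$\begin{array}{r|rrrr}
2&N+5&5&4&3\\
1&-1&-N-1&3&-2\\
0&0&1&2&-3\\
-1&-1&-2&-3&-4\\\hline
y/x&0&1&2&3
\end{array}$$

Here $A_0=(1,1)$, $B_0=(3,-1)$ and $S=N+6$. Take $\eta$ so small that $7\eta+\alpha(h-h^2)<1$, $(1+\eta)/\beta<h$, and, for $\epsilon<\eta$,

- $V_x>0$ on $[3\eta,1-4\eta]\times[-3\eta,3\eta]$;
- $\alpha V_x+\beta V_y<0$ on $[3\eta,1-4\eta]\times[1-\eta,2]$;
- $V_x<0$ on $[-1,3\eta]\times[1-\eta,2]$ and on $[-1,\frac83]\times[2-\eta,2]$.

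The second condition can be met because $V_x\le-N+2\eta(N+1)$ and $V_y\le N+6$ there. Choose $\Lambda>\beta$ with $1/\Lambda+(1+\eta)/\beta<h$. We construct a field $F$ with

$$\begin{aligned}
F_1&\le\alpha&&\text{on }R_1=[3\eta,1-4\eta]\times[\eta,2],\\
F_2&\ge\Lambda&&\text{on }R_2=[-1,1-4\eta]\times[\eta,1-\eta],\\
F_2&\ge\beta&&\text{on }R_3=\big([-1,1-4\eta]\times[\eta,2]\big)\cup\big([-1,\tfrac83]\times[2-\eta,2]\big).
\end{aligned}\tag{8}$$

Near each $z\in R_3$, use a field $(-\lambda V_x,c)$ with positive constants $\lambda,c$ chosen as follows.

- If $z\in R_2$, then $V_y(z)<0$. Take $c=\Lambda$ and $\lambda$ small.
- If $z\in R_1\setminus R_2$, take $c=\beta$ and $-\lambda V_x(z)$ slightly below $\alpha$.
- Otherwise $V_x(z)<0$. Take $c=\beta$ and $\lambda$ large.

On a small disc about $z$, this field strictly decreases $V$ and satisfies (8). We may take the disc disjoint from $Q(A_0,3\eta)$ and from $\{y\le\epsilon\}$. Cover $R_3$ by finitely many such discs, use $-\nabla V$ on the complement of $R_3$, and combine these fields by a smooth partition of unity.

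The resulting $F$ satisfies (8). It equals $-\nabla V$ outside a compact set and near the critical points of $V$, and $\nabla V\cdot F<0$ at all noncritical points. Moreover, $F_1=-\lambda(z)V_x$ with $\lambda(z)$ between two positive constants. Thus $F$ is a double well with hyperbolic zeros, and (A3) holds with $V$ plus a constant. The strips $[-1,-\frac12]\times R$ and $[\frac73,\frac83]\times R$ are walls pushing to the right.

Suppose that $F$ is not defeated, and take test orbits for the times $u_k$ of (7). For large $k$, the two walls and convergence to $A$ imply

$$-1<x(t)<\tfrac83\quad\text{for all }t\ge T.\tag{9}$$

Let $w$ be the first time after $u_k$ at which $x=1-4\eta$, or $y\in\{\eta,2\}$, or $t=u_k+h$.

Consider times in $[u_k,w]$ at which $x\ge3\eta$. Outside a negligible set, $\dot x\le\alpha+o(1)$ at these times. On the set in (7) we even have $\dot x\le o(1)$, because there $r\le u_k$ and the value read lies in $[-3\eta,3\eta]$. Therefore

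$$x(w)\le3\eta+\alpha(h-h^2)+o(1)<1-4\eta.$$

Let $\Theta$ be continuous, with $\Theta(0)=0$, slope $1/\Lambda$ below $1-\eta$ and slope $1/\beta$ above it. Then $\Theta(2)<h$. Outside a negligible set, the values of $x$ read during $[u_k,w]$ lie in $[-1,1-4\eta]$. So (8) gives

$$\Theta(y(w))\ge\Theta(2\eta)+(w-u_k)-o(1).$$

This rules out both $y(w)=\eta$ and $w=u_k+h$. Hence $y(w)=2$. By (8), (9) and lemma 3, $y>2-\eta$ forever afterwards. This contradicts convergence to $A$. $\square$

For gradient systems, assume in addition that $t-r(t)\le L$ for all $t$. Measure time from $u_k$, and put $r_k(s)=r(u_k+s)-u_k$. Let $\nu_k$ be the image of Lebesgue measure under $s\mapsto(s,r_k(s))$. Pass to a subsequence along which $\nu_k$ converges vaguely to a measure $\nu$ on $\{(s,v):s-L\le v\le s\}$. The first marginal of $\nu$ is Lebesgue measure. By (7), $\nu$ is not carried by the diagonal.

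An *inversion* is a pair of points $(s_1,v_1),(s_2,v_2)$ in the support of $\nu$ with $s_1<s_2$ and $v_1>v_2$. It means that newer values are read before older ones. In the next two lemmas we fix the table first, and then take $\eta$ and $\epsilon$ small.

**Lemma 7.** *If there is an inversion, the schedule defeats a double well of the form (6).*

*Proof.* Choose $v_2<u<v<v_1$ and $s_1<s_*<s_2<s_3$, and put $H=s_3-u$. By vague convergence, there is $\delta>0$ such that for large $k$ both

$$\{s\in(v,s_*):r_k(s)>v\}\quad\text{and}\quad\{s\in(s_*,s_3):r_k(s)<u\}\tag{10}$$

have measure at least $\delta$. Put $\kappa_1=1/(12H)$, and choose $K,K'>2$ with

$$\kappa_1K\delta/2>3,\qquad\kappa_1K'\delta/2>3+\kappa_1(2K+7)H.$$

Use the admissible table

$$\begin{array}{r|rrrrr}
2&-2&-2-K&-2-2K&5&-1\\
1&-1&2&3&4&-2\\
0&0&1&1-K'&1-2K'&1-3K'\\
-1&-1&-2&-K'&-2K'&-3K'\\\hline
y/x&0&1&2&3&4
\end{array}$$

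Here $A_0=(2,2)$ and $B_0=(4,-1)$. For small $\eta\le1/24$, its landscape satisfies:

- (a) $f_x\le3$ for $x\le\frac74$, and $f_x\le2K+7$ everywhere;
- (b) $f_x\le-K/2$ on $(-\infty,\frac74]\times[2-2\eta,2+2\eta]$;
- (c) $f_x\le-K'/2$ on $[\frac54,\frac{11}3]\times[-3\eta,3\eta]$;
- (d) $f_y\le-\frac13$ on $(-\infty,\frac14]\times[\eta,2-\eta]$ and on $(-\infty,\frac74]\times[2-2\eta,2-\eta]$, and $f_y=S$ for $y\ge2+\eta$.

Choose $v'\in(u,v)$ with $\kappa_1S(v'-u)<1/8$, and put $\kappa_2=7/(v'-u)$. Suppose that (6) is not defeated. Take test orbits for the times $u_k+u$, that is, for time $u$ on the shifted clock.

On $[u,v']$ we have $x\le1/4$, so by (d) $y$ reaches $2-\eta$ before time $v'$. By (d) and lemma 3, $|y-2|<2\eta$ from then on, as long as $x$ has not reached $7/4$.

If $x<7/4$ throughout $[u,s_*]$, then (a), (b) and the first set in (10) give

$$x(s_*)\ge-3\eta+\kappa_1K\delta/2-3\kappa_1H-o(1)>2,$$

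which is absurd. So $x$ reaches $7/4$ by time $s_*$. Since $3\kappa_1H=1/4$, (a) then keeps $x>5/4$ until time $s_3$.

If $x<11/3$ throughout $[s_*,s_3]$, then (a), (c), (5) and the second set in (10) give

$$x(s_3)\ge\tfrac54+\kappa_1K'\delta/2-\kappa_1(2K+7)H-o(1)>4,$$

again absurd. So $x$ reaches $11/3$. The wall $[\frac{10}3,\frac{11}3]\times R$ now prevents convergence to $A$, a contradiction. $\square$

**Lemma 8.** *If there is no inversion, the schedule also defeats a double well of the form (6).*

*Proof.* The vertical sections of the support of $\nu$ are nonempty and ordered, so all but countably many are single points. Thus $\nu$ is carried by the graph of a nondecreasing function $\rho$ with $s-L\le\rho(s)\le s$, and $\rho(s)<s$ on a set of positive measure. For continuous $\psi$, vague convergence gives $\int|r_k-\psi|\to\int|\rho-\psi|$ over every bounded interval. Approximating $\rho$ by such $\psi$ shows that $r_k\to\rho$ in measure on bounded intervals.

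We claim that there are $u$, $\ell>0$ and an interval $[s_1,s_2]$ of length $m>0$ such that

$$\rho([s_1,s_2])\subset I:=(u+0.8\ell,\,u+0.85\ell),\qquad m>20000\,m_0,\tag{11}$$

where $m_0=|\{s\le u+3\ell:\rho(s)\ge u\}|\le3\ell$.

If $\rho$ equals a constant $v_0$ on some interval $[s_1,s_2]$, take $u=v_0-0.82\ell$ with $\ell$ small. Otherwise $\rho$ is strictly increasing. Take a continuity point $s_0$ with $v_0=\rho(s_0)<s_0$, pick $s'\in(v_0,s_0)$, and define $u$ in the same way. For small $\ell$ we have $\rho(s')<u$ and $u+3\ell<s'$, so $m_0=0$. A short interval about $s_0$ then gives (11). This proves the claim.

Put

$$\kappa_1=13/m,\quad\kappa_2=1/\ell,\quad s_3=\max\{s_2,\,u+3\ell+L\},\quad s_4=s_3+3/\kappa_1.$$

Choose $\omega\in(0,1)$ with $\omega\kappa_2(s_4-u)<1/4$, and use the admissible table

$$\begin{array}{r|rrrrrr}
3&-3&-4+\omega&8+\omega&7+\omega&6+\omega&-1+\omega\\
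2&-2&-4&8&7&6&-1\\
1&-1&-5&-6&-7&5&-2\\
0&0&1&2&3&4&-3\\
-1&-1&-2&-3&-4&-5&-6\\\hline
y/x&0&1&2&3&4&5
\end{array}$$

Here $A_0=(3,1)$, $B_0=(5,-1)$ and $S=14$. For $\epsilon<\eta\le10^{-3}$, its landscape satisfies:

- (a) $f_x>0$ on $[\eta,\frac12]\times[-3\eta,3\eta]$;
- (b) $|f_y+1|<0.09$ on $(-\infty,\frac1{60}]\times[\eta,\frac52]$;
- (c) $f_y\le\omega$ on $R\times[\frac94,\frac52]$;
- (d) $f_x\le-\frac13$ on $(-\infty,\frac{11}4]\times[0.7,0.95]$ and on $[\frac94,\frac{11}4]\times[0.7,\infty)$;
- (e) $f_x\le-1$ on $[\frac94,\frac{14}3]\times[\frac94,\infty)$.

Suppose that (6) is not defeated, and take test orbits for the shifted time $u$. The wall $[-1,-\frac12]\times R$ keeps $x>-1$.

In $[u,u+3\ell]$, the set where $r_k\ge u$ has measure at most $m_0+o(1)$. By (a), (5) and (11), on this interval

$$x\le3\eta+14\kappa_1m_0+o(1)<1/60.$$

Hence, by (b),

$$0.9\sigma-o(1)\le y(u+\sigma\ell)\le1.1\sigma+3\eta+o(1)$$

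until $y$ reaches $5/2$, which it does before $\sigma=3$. After that, (c) and the choice of $\omega$ keep $y\ge9/4$ until time $s_4$. For large $k$, therefore,

$$y\in[0.7,0.95]\text{ on }I,\qquad y\ge0.7\text{ on }[u+0.8\ell,s_4],\qquad y\ge\tfrac94\text{ on }[u+3\ell,s_4].$$

On $[s_1,s_2]$ we have $r_k\in I$ outside a negligible set. Since $\kappa_1m/3>4$, (d) forces $x$ to reach $11/4$ during this interval. On $[s_1,s_4]$ we have $r_k>u+0.8\ell$ outside a negligible set, because $\rho$ is nondecreasing. So (d) keeps $x\ge11/4-o(1)$ from then until time $s_4$.

Finally, $r_k\ge u+3\ell$ on $[s_3,s_4]$. By (e) and $\kappa_1(s_4-s_3)=3$, $x$ reaches $14/3$. The wall $[\frac{13}3,\frac{14}3]\times R$ prevents convergence to $A$, a contradiction. $\square$

The lemmas combine to give the characterization.

**Theorem 2.** *Assume (A1), (A2) and $d\ge2$.*

(a) *Condition (2) holds if and only if, for every $F$ satisfying (A3), every bounded orbit of (1) converges to a point of $E_F$.*

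(b) *If (2) fails, there is a smooth $F$ satisfying (A3), with at most three zeros, all hyperbolic, such that all orbits are bounded and some orbit does not converge to a point of $E_F$. If the schedule is also forgetful, $F$ can be chosen with one saddle and two stable equilibria, so that every path joining the stable equilibria contains an initial point whose orbit has no limit.*

(c) *If (2) fails on a link whose lag is bounded, the field in (b) can be chosen as $-\nabla f$, with $f$ smooth and $f(z)\to\infty$ as $\|z\|\to\infty$.*

*Proof.* Part (a) follows from lemma 1 and part (b).

If (2) fails, it fails for some $i\ne j$, because $\tau_{ii}=0$ and $a(n)\to0$. Relabel this link as $(1,2)$, and put $F_k(z)=-\tanh z_k$ for $k>2$. These coordinates are decoupled and bounded, and they contribute $\sum_{k>2}\log\cosh z_k$ to the Liapunov function. It therefore suffices to treat $d=2$.

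If the planar schedule is not forgetful, lemma 2 gives (b) and (c). If it is forgetful, lemma 6 gives (b), and under the hypothesis of (c), lemmas 7 and 8 give a defeated field of the form (6). The substitution $x=\sqrt{\kappa_1}\,\xi$, $y=\sqrt{\kappa_2}\,\zeta$ turns (1) for this field into (1), with the same schedule, for the negative gradient of $f(\sqrt{\kappa_1}\,\xi,\sqrt{\kappa_2}\,\zeta)$. This proves (c). $\square$

In particular, each outage pattern of example (iii) keeps gradient descent on some smooth double well oscillating forever from some initial point.

## 4. Concluding remarks

(i) Theorem 2 applies to random delays path by path. Let $a(n)=1/n$, and let $\mathcal F_n$ be the history before the $n$-th delays are drawn. Since $\tau_{ij}(n)\le n$, the martingale series $\sum_n n^{-2}(\tau_{ij}(n)-E[\tau_{ij}(n)\mid\mathcal F_n])$ converges almost surely. By the Kronecker lemma, (3) is almost surely equivalent to

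$$n^{-2}\sum_{k\le n}E[\tau_{ij}(k)\mid\mathcal F_k]\to0\quad\text{for all }i,j.$$

A conditional moment bound of order $b\le1$, as in Borkar & Phansalkar (1994), makes the $k$-th term $O(k^{1-b})$. Thus their hypothesis can be relaxed to the displayed condition. Under (A2) it can be relaxed no further, if almost every schedule is to serve for all systems and all initial points.

(ii) Keep $a(n)=1/n$, and suppose only that each delay is stochastically dominated by a variable $\bar\tau$. If $E\log(1+\bar\tau)<\infty$, then $\sum_n n^{-2}E\min\{\bar\tau,n\}<\infty$, and the Kronecker lemma gives (3) almost surely.

This moment is sharp. If it is infinite, set $\tau_{12}(n)=n$ throughout $[2^m,2^{m+1})$ with probability $P(\bar\tau\ge2^{m+1})$, independently over $m$, and let all other delays vanish. These delays are dominated by $\bar\tau$. By the Borel–Cantelli lemma, the schedule is almost surely not forgetful. The fixed system of lemma 2 then fails almost surely from every point of the open positive quadrant.

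(iii) Several questions are not settled here. The sufficiency part assumes a bounded orbit; for stability criteria see Redder *et al* (2023). The counterexamples depend on the schedule, although in lemma 6 only through the number $h$. For forgetful schedules, we do not claim that the bad initial points have positive measure, or that failure survives additive noise. The converse uses $\tau_{ii}=0$, so it does not cover models in which the whole iterate is read with one common delay. Finally, we have not proved theorem 2(c) without the bound on the lag.

## References

- Benaïm M 1999 Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709: 1–68
- Bertsekas D P, Tsitsiklis J N 1989 *Parallel and distributed computation* (Englewood Cliffs, NJ: Prentice Hall)
- Borkar V S 1998 Asynchronous stochastic approximations. *SIAM J. Control Optim.* 36: 840–851
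- Borkar V S, Phansalkar V V 1994 Managing interprocessor delays in distributed recursive algorithms. *Sādhanā* 19: 995–1003
- Chazan D, Miranker W 1969 Chaotic relaxation. *Linear Algebra Appl.* 2: 199–222
- Hirsch M W 1989 Convergent activation dynamics in continuous time networks. *Neural Networks* 2: 331–349
- Redder A, Ramaswamy A, Karl H 2023 Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091
- Wang I-J, Chong E K P, Kulkarni S R 1996 Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.* 28: 784–801
- Ważewski T 1947 Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.* 20: 279–313
- Zheng X, Javidi T, Touri B 2026 Convex and non-convex federated learning with stale stochastic gradients: diminishing step size is all you need. arXiv:2603.02639
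- Zhou Z, Mertikopoulos P, Bambos N, Glynn P W, Ye Y 2022 Distributed stochastic optimization with large delays. *Math. Oper. Res.* 47: 2082–2111
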